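# A Loss Jump Forces Multi-stage Descent in Solving PDEs with Wide Tanh Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network can be fitted to the solution of a differential equation with a data loss, which measures the error directly, or with a model loss, which measures the residual. Wang, Zhang, Zhang and Xu reported two phenomena after a switch from the first loss to the second: the error jumps, and it later falls through a sequence of rebounds. We ask whether the jump can occur without the rebounds. We study the one-dimensional Poisson problem under the kernel dynamics of an infinitely wide two-layer tanh network, with input weights below an explicit bound. In this setting the answer is no. Whatever the state of the network at the switch, a jump of the data loss by a large factor $J$ is followed by at least $J^{1/6}$ local maxima, up to a power of $\log J$. The exponent $1/6$ is optimal. Both statements hold with or without interior supervised points.

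## 1 Introduction

Physics-informed training fits a network to a differential equation by minimizing a residual [2]. The quantity of interest is the distance to the solution, and this can grow while the residual decreases. Wang, Zhang, Zhang and Xu [1] pre-trained networks on values of the solution and then switched to the residual. The error rose at once, which they called a *loss jump*. In a Poisson experiment with one extra supervised point, it then passed through several minima and maxima, which they called *multi-stage descent*.

Much of the theory of such training concerns the speed at which different components are learned. This includes the frequency principle [3, 4], its exact form in the neural tangent kernel regime [5, 6], its extension to the model loss [1], and spectral analyses of physics-informed networks [7, 8]. Different speeds alone cannot produce a rebound. If the dynamics is diagonal in an $L^2$-orthogonal basis, as under the commutativity assumption of [9], the error of the population flow is monotone.

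Other work addresses errors that grow. Residual training can move a pre-trained network away from the solution when the coefficients are discontinuous [10], and fitting function values can leave large derivative errors near the boundary [11]. In regression, several descents can be produced by features of different scales [12, 13] or by designing the feature distribution [14]. These results exhibit situations in which the error rises. We know of no earlier lower bound on the number of rebounds that holds for all initial states with a given jump.

In this work we ask whether a network can recover from a loss jump monotonically, and if not, how many stages it needs. For wide tanh networks on an interval, we prove that a jump by a factor $J$ forces $J^{1/6-o(1)}$ stages, and that the exponent cannot be increased. The two phenomena of [1] are therefore linked by an inequality that is independent of the target and of the pre-training method.

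## 2 Training with Different Loss Functions

### 2.1 Data loss

Let $\Omega=(0,\ell)$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Let $u\in H^2(\Omega)$ solve a Poisson problem with Dirichlet data. We denote by $v(t)=u_{\theta(t)}-u$ the error at time $t$ after the switch. The data loss is
$$D(t)=\|v(t)\|^2 .$$
The error $v_0=v(0)$ left by pre-training may be any nonzero element of $H^2(\Omega)$.

### 2.2 Model loss

Fix $\gamma>0$ and a finite, possibly empty, set of supervised points $x_i\in\Omega$. The model loss is $\frac12A(v,v)$, where
$$A_0(f,g)=\langle f'',g''\rangle+\gamma f(0)g(0)+\gamma f(\ell)g(\ell),\qquad A(f,g)=A_0(f,g)+\gamma\sum_i f(x_i)g(x_i).$$
This is the loss analyzed in [1], with an integral in place of the collocation sum. The norm $\|f\|_A=A(f,f)^{1/2}$ is equivalent to the $H^2$ norm.

### 2.3 Training dynamics

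As in [1, 6], we use the kernel regime with widely spread biases. Consider
$$u_\theta(x)=c+\sqrt{2B/W}\,\sum_{k=1}^W a_k\big(\tanh(w_kx+b_k)-\tanh b_k^0\big),$$
with $c,a_k,w_k,b_k$ all trained. The initial parameters are independent, with $0<\mathbb E a^2<\infty$ and $0<|w|\le r$, and the initial biases $b_k^0$ are uniform on $[-B,B]$. Subtracting $\tanh b_k^0$ reparametrizes the output bias and removes a divergence at frequency zero.

Let $W\to\infty$ and then $B\to\infty$. By Plancherel's theorem, the tangent kernel at initialization tends to
$$K(x,y)=1+\int_{\mathbb R}\Big[\Gamma_0(\xi)(e^{i\xi x}-1)(e^{-i\xi y}-1)+(1+xy)\Gamma_1(\xi)e^{i\xi(x-y)}\Big]d\xi, \tag{1}$$
where
$$\Gamma_0(\xi)=\frac\pi2\,\mathbb E\Big[\frac1{|w|}\operatorname{csch}^2\frac{\pi\xi}{2w}\Big],\qquad \Gamma_1(\xi)=\frac\pi2\,\mathbb E\Big[\frac{a^2\xi^2}{|w|^3}\operatorname{csch}^2\frac{\pi\xi}{2w}\Big].$$
Our model of training is the kernel gradient flow
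$$\partial_t v(t,x)=-A\big(v(t),K(x,\cdot)\big). \tag{2}$$
We retain the factor $xy$, which produces the frequency derivatives omitted in the simplified formulas of [1].

Throughout, we assume
$$r\ell<2\sqrt2\,\pi. \tag{3}$$
On the interval $(0,2\pi)$ of [1] this reads $r<\sqrt2$, so weights uniform on $[-1,1]$ are allowed.

The integrands defining $\Gamma_0$ and $\Gamma_1$ decrease for $\xi>0$, with logarithmic derivative at most $2/\xi-\pi/r$. Hence (3) provides $\tau>\ell/(4\sqrt2)$ such that
$$\Gamma_k(\eta)\le Ce^{-2\tau(\eta-\xi)}\,\Gamma_k(\xi)\qquad(0<\xi\le\eta,\ k=0,1). \tag{4}$$
Beyond (1) and (4), the proofs use only that the $\Gamma_k$ are positive and even and that $\xi^2\Gamma_0+\Gamma_1$ is integrable. They therefore also cover the erf activation, for every finite $r$.

## 3 Multi-stage Descent After a Loss Jump

Fix $t_0>0$, the length of the period that counts as immediately after the switch. Define the *jump factor* by
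$$J=\frac{\max_{0\le t\le t_0}D(t)}{|v_0|_0^2},\qquad |v|_0^2=\|v\|^2+\sum_i v(x_i)^2 .$$
Without interior points, the denominator is $D(0)$. Let $N$ be the number of local maxima of $D$ on $(0,\infty)$. Constants may depend on $K,\ell,\gamma,t_0$ and the points $x_i$, but never on $v_0$.

**Theorem 1 (A jump forces multi-stage descent).** *There are $c,C,n_0>0$ with the following property. Let $n\ge n_0$ be an integer and suppose $J\ge n^6\log^Cn$. Then there are a level $D_*\ge nD(0)$ and times*
$$e^{cn}\le t_1<t_1'<\dots<t_R<t_R'\le e^{Cn\log n},\qquad R\ge \frac n{\log^Cn},$$
*such that $D(t_k)\le D_*$ and $D(t_k')\ge(1+\log^{-C}n)D_*$ for every $k$. In particular, there is $C'$ such that, whenever $J$ is large enough,*
$$N\ge J^{1/6}/\log^{C'}J .$$

**Theorem 2 (The exponent is optimal).** *There are a constant $C$ and initial errors with arbitrarily large $J$ for which*
$$N\le J^{1/6}\log^CJ.$$

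Together, the theorems give
$$\liminf_{J\to\infty}\frac{\log N}{\log J}=\frac16,$$
where the lower limit is taken over all initial errors.

The rebounds in Theorem 1 occur while the data loss is still far above its value at the switch. The model loss decreases throughout. The extra supervised point used in [1] is not needed to produce the rebounds, and adding finitely many such points does not remove them.

## 4 Separated Time Scales for NN with Model Loss

The proofs are in the appendices. They combine three facts.

First, a large jump means that the values and slopes of $v_0$ at the endpoints are about $\sqrt J$ times larger than $|v_0|_0$. The first $n$ training modes behave like polynomials of degree about $n$, whose endpoint slope is at most about $n^3$ times their $L^2$ norm. They cannot correct the boundary error without creating an interior error until $n^3$ reaches $\sqrt J$. This is the source of the exponent $1/6$.

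Second, the modes are orthogonal for the model loss, but not for the data loss. A duality argument shows that, for $n\ll J^{1/6}$, the size of the remaining error is typically controlled by the last $O(\log n)$ modes learned. Each such group of modes therefore moves the error by nearly its own length.

Third, the decay rates form clusters of bounded size, separated by ratios larger than two. We prove that a curve built from such exponentials cannot move substantially while its norm stays almost constant. Thus $\log D$ changes appreciably in about $n$ separate time windows. Its values there are confined to a range of length $O(\log n)$, except for possible deeper dips, so it must reverse direction many times.

The gap estimate adapts the displacement argument of Beckermann and Townsend [15, Theorem 2.1]. The duality step is of Aubin–Nitsche type. The oscillation estimate is in the spirit of the high-indices theorem of Hardy and Littlewood [16]. That theorem does not apply directly, because the exponents in a squared norm are pairwise sums and are not lacunary.

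## 5 Discussion

In this model, multi-stage descent is a necessary consequence of a large loss jump. It requires no sampling noise, momentum, finite step size or feature learning. A rise of the error long after the switch is therefore compatible with convergence to the exact solution.

The results concern the kernel flow (2) in one dimension, and we make no claim about the finite networks trained in the experiments of [1]. Condition (3) is used to obtain gaps larger than two, and we do not know whether it is necessary. Gaussian input weights and the cubic ReLU activation are not covered. Finally, the rebounds we guarantee have relative height $\log^{-C}n$. Whether this can be replaced by a constant remains open.

## Appendix A. Proof of Theorem 1

The integer $n$ is always large, and $X\lessapprox Y$ means $X\le Y\log^Cn$. The norms $C^k$ are taken on $\overline\Omega$, and $\operatorname{sinc}x=\sin x/x$. We use the classical theorems of Markov, Nikolskii and Jackson on polynomials [17].

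Define $Gf$ and $g_i$ by
$$A_0(Gf,h)=\langle f,h\rangle,\qquad A_0(g_i,h)=h(x_i)\qquad(h\in H^2).$$
Then $(Gf)''''=f$, each $g_i$ is a $C^2$ piecewise cubic, and $(Gf)(x_i)=\langle f,g_i\rangle$. Hence
$$A(h,Gf)=\Big\langle h+\gamma\sum_ih(x_i)g_i,\ f\Big\rangle. \tag{5}$$

### A.1 The function space

By (1), the complexified reproducing kernel Hilbert space $\mathcal H$ of $K$ consists of the functions
$$f(x)=\alpha+\int\big[(e^{i\xi x}-1)f_0(\xi)+e^{i\xi x}(f_1(\xi)+xf_2(\xi))\big]d\xi. \tag{6}$$
Its squared norm is the minimum, over these representations, of
$$|\alpha|^2+\int\Big[\frac{|f_0|^2}{\Gamma_0}+\frac{|f_1|^2+|f_2|^2}{\Gamma_1}\Big]d\xi .$$
By (4), $\Gamma_1\ge c$ on $[-2,2]$. The Paley–Wiener theorem therefore gives
$$\|f\|_{\mathcal H}\le C\|f\|_{L^2(\mathbb R)}\quad\text{for entire $f$ of exponential type at most }2. \tag{7}$$

**Lemma 1 (Operations on $\mathcal H$).**

(a) *Each $f\in\mathcal H$ is holomorphic in $|\operatorname{Im}z|<\tau$. With $S_zf(x)=(f(x)-f(z))/(x-z)$, we have $|f(z)|+\|S_zf\|_{\mathcal H}\le C\|f\|_{\mathcal H}$, uniformly for $z$ in compact subsets of this strip.*

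(b) *Let $\chi_m(x)=\operatorname{sinc}^{m+1}(x/(m+1))$ with $m\ge2$. Then $\|\chi_m-1\|_{C^4}\le C/m$, and $\|\chi_mP\|_{\mathcal H}\le e^{Cm\log m}\|P\|$ for polynomials $P$ of degree at most $m$.*

(c) *For $f\in\mathcal H$ and large $m$, there is $h\in\mathcal H$ with $\|h\|_{\mathcal H}\le m^C\|f\|_{\mathcal H}$ and $\|h-Gf\|_{C^4}\le e^{-m}\|f\|_{\mathcal H}$.*

*Proof.* (a) Take the minimal representation (6). Holomorphy and the bound on $f(z)$ follow from (4) and Cauchy–Schwarz. We have
$$S_ze^{i\eta x}=i\int_0^\eta e^{i(\eta-\xi)z}e^{i\xi x}d\xi,\qquad S_z(xg)=xS_zg+g(z).$$
So $S_zf$ has a representation (6) with densities
$$h_k(\xi)=i\int_\xi^\infty e^{i(\eta-\xi)z}f_k(\eta)\,d\eta\qquad(\xi>0),$$
and analogously for $\xi<0$. Put $\Gamma_2=\Gamma_1$. By (4), $|h_k|/\sqrt{\Gamma_k}$ is bounded by the convolution of $|f_k|/\sqrt{\Gamma_k}$ with $Ce^{-(\tau-|\operatorname{Im}z|)|\xi|}$, so Young's inequality applies. The new constant term is $\int h_0+\int e^{i\xi z}f_2$, which Cauchy–Schwarz bounds by $C\|f\|_{\mathcal H}$.

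(b) On bounded complex sets, $\chi_m=1+O(1/m)$. The coefficients of $P$ are at most $C^m\|P\|$. For $k\le m$ and real $x$,
$$|x^k\chi_m(x)|\le(m+1)^k|\operatorname{sinc}(x/(m+1))|.$$
Now apply (7).

(c) Let $\|f\|_{\mathcal H}=1$ and set
$$h_1(x)=\int_{|\xi|>1}\xi^{-4}\big[(e^{i\xi x}-1)f_0+e^{i\xi x}(f_1+4if_2/\xi+xf_2)\big]d\xi .$$
Then $\|h_1\|_{\mathcal H}\le C$. The difference $f-h_1''''$ is a constant plus the part of (6) with $|\xi|\le1$. It is therefore entire of type at most $1$, and bounded by $C(1+|x|)$ on $\mathbb R$.

The function $F=Gf-h_1$ has this difference as its fourth derivative, and $\|F\|\le C$. So $F$ extends to an entire function of type at most $1$ with $|F(x)|\le C(1+|x|)^5$ on $\mathbb R$. Let
$$\omega(x)=1-\big(1-\operatorname{sinc}^6(x/(6m))\big)^m .$$
This function has type at most $1$. It satisfies $0\le\omega\le m\operatorname{sinc}^6(x/(6m))$ on $\mathbb R$, and $\|1-\omega\|_{C^4}\le(C/m^2)^m$. By (7), $h=h_1+\omega F$ has the required properties. ∎

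### A.2 The training modes

By Lemma 1(a) and (b), $\mathcal H$ embeds injectively, compactly and densely in both $H^2$ and $C^4$. Hence there is a real $A$-orthonormal basis $(\phi_i)$ of $H^2$, with numbers $\mu_1\ge\mu_2\ge\dots>0$, such that $(\sqrt{\mu_i}\,\phi_i)$ is an orthonormal basis of $\mathcal H$. The solution of (2) is
$$v(t)=\sum_ie^{-\mu_it}A(v_0,\phi_i)\phi_i .$$

**Lemma 2 (Spectral gaps).** *There are $q\in(0,1/2)$ and $p\in\mathbb N$ such that $\mu_{j+p}\le q^p\mu_j$ for all $j$. Moreover, $\mu_j\ge e^{-Cj\log j}$ for $j\ge2$.*

*Proof.* The Bernstein ellipse $\mathcal E$ of $\Omega$ with parameter $\rho$ has minor semi-axis $\ell(\rho-\rho^{-1})/4$. Since $\tau>\ell/(4\sqrt2)$, we can choose $\rho>\sqrt2$ with $\mathcal E$ inside the strip. The Chebyshev polynomial $T_p$ of $\Omega$ satisfies $|T_p|\ge c\rho^p$ on $\mathcal E$ and $\|T_p\|_{C^2}\le Cp^4$.

If $f\in\mathcal H$ vanishes at the zeros of $T_p$, Cauchy's formula and Lemma 1(a) give
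$$g:=\frac f{T_p}=\frac1{2\pi i}\oint_{\mathcal E}\frac{S_zf}{T_p(z)}\,dz,\qquad\|g\|_{\mathcal H}\le C\rho^{-p}\|f\|_{\mathcal H}.$$
Choose such an $f\neq0$ in the span of $\phi_1,\dots,\phi_{j+p}$, with $g$ being $A$-orthogonal to $\phi_1,\dots,\phi_{j-1}$. This is possible because there are only $j+p-1$ linear conditions. Then
$$\mu_{j+p}\|f\|_{\mathcal H}^2\le\|f\|_A^2\le Cp^8\|g\|_A^2\le Cp^8\mu_j\|g\|_{\mathcal H}^2\le Cp^8\rho^{-2p}\mu_j\|f\|_{\mathcal H}^2 .$$
Take $q\in(\rho^{-2},1/2)$ and then $p$ large. The lower bound follows from the max–min principle on the $(m+1)$-dimensional space $\{\chi_mP\}$ of Lemma 1(b). ∎

Cut the sequence $(\mu_i)$ after each index with $\mu_{i+1}\le q\mu_i$. By Lemma 2, each resulting *cluster* has at most $p$ terms. Let $\lambda_k$ and $\sigma_k$ be the largest and smallest rates in cluster $k$. Then
$$q^p\lambda_k\le\sigma_k\le\lambda_k,\qquad\lambda_{k+1}\le q\sigma_k,\qquad\sigma_k\ge e^{-Ck\log(k+1)}. \tag{8}$$
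Let $V_k$ be the span of the modes in the first $k$ clusters, and let $\Pi_k$ be the $A$-orthogonal projection onto $V_k$.

**Lemma 3 (Comparison with polynomials).** *For $f\in V_n$,*
$$\|f\|_{C^4}\le n^C\|f\|,\qquad\|f\|_{C^1}\lessapprox n^3\|f\|,\qquad|f(x_i)|\lessapprox n^{1/2}\|f\|. \tag{9}$$
*If $m=\lfloor n/\log^2n\rfloor$ and $\deg P\le m$, then*
$$\|(I-\Pi_n)(\chi_mP)\|_A\le e^{-cn}\|P\|. \tag{10}$$

*Proof.* Polynomials of degree $d$ satisfy the three inequalities in (9) with factors $Cd^9$, $Cd^3$ and $Cd^{1/2}$. The first two follow from the Markov and Nikolskii inequalities. The third holds because the orthonormal Legendre polynomials are bounded at each fixed interior point.

For $f\in V_n$, (8) gives $\|f\|_{\mathcal H}\le e^{Cn\log n}\|f\|_A$. By Lemma 1(a), truncating the Chebyshev series of $f$ at a degree $d=O(n\log n)$ gives a polynomial $P$ with $\|f-P\|_{C^4}\le e^{-n}\|f\|_A$. Therefore $\|f\|_A\le n^C(\|f\|+e^{-n}\|f\|_A)$, and so $\|f\|_A\le2n^C\|f\|$. The inequalities for $P$ now transfer to $f$.

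For (10), combine $\|(I-\Pi_n)h\|_A\le\lambda_{n+1}^{1/2}\|h\|_{\mathcal H}$ with Lemma 1(b) and $m\log m=o(n)$. ∎

### A.3 The boundary data of a jump

Put $\partial v=(v(0),v'(0),v(\ell),v'(\ell))$ and $|v|_*=|v|_0+|\partial v|$. For $v\in H^2$ and $\phi\in C^4$, integration by parts gives
$$A(v,\phi)=\langle v,\phi''''\rangle+\gamma\sum_iv(x_i)\phi(x_i)+\mathcal B(\partial v,\phi), \tag{11}$$
where
$$\mathcal B(\partial v,\phi)=[v'\phi''-v\phi''']_0^\ell+\gamma v(0)\phi(0)+\gamma v(\ell)\phi(\ell).$$
In particular, $|A(v,\phi)|\le C|v|_*\|\phi\|_{C^4}$.

**Lemma 4 (Jump and boundary data).** *There is an index $i_0$ such that, for all $v_0$,*
$$|\partial v_0|\le C\Big(|v_0|_0+\max_{i\le i_0}|A(v_0,\phi_i)|\Big).$$
*Moreover,*
$$c|\partial v_0|-C|v_0|_0\le\max_{0\le t\le t_0}\|v(t)\|\le C|v_0|_* .$$

*Proof.* The span of the $\phi_i$ is dense in $C^4$. Hence the functionals $\mathcal B(\cdot,\phi_i)$ separate the points of $\mathbb R^4$, and finitely many of them already do so. With (11), this proves the first claim.

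By Lemmas 2 and 3, $\sum_i\mu_i\|\phi_i\|_{C^4}<\infty$. For $t\le t_0$ we thus have, in $H^2$,
$$v_0-v(t)=\sum_i(1-e^{-\mu_it})\mathcal B(\partial v_0,\phi_i)\phi_i+O(|v_0|_0).$$
The sum is a uniformly bounded linear function of $\partial v_0\in\mathbb R^4$. At $t=t_0$ it is injective, and hence bounded below in $L^2$. ∎

### A.4 Motion forces the norm to change

Write $v(t)=\sum_kU_k(t)$, where $U_k$ collects the terms of cluster $k$ and is defined for all real $t$. Put
$$\beta_k=\max_{0\le t\le1/\lambda_k}\|U_k(t)\| .$$

**Lemma 5 (Oscillation of the norm).** *Let $\mathcal I$ be a finite set of cluster indices containing $j$, let $f\in L^2$ be real, and set $\tilde v(t)=f+\sum_{k\in\mathcal I}U_k(t)$. Suppose that $\beta_j>0$ and*
$$\|f\|+\sum_{k\in\mathcal I}\beta_k\le M\beta_j,\qquad M\ge2.$$
*Then $\|\tilde v(t)\|\le CM\beta_j$ for $t\ge0$. The oscillation of $\|\tilde v\|^2$ on $[\lambda_j^{-1},\,C\lambda_j^{-1}\log M]$ is at least $M^{-C}\beta_j^2$.*

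*Proof.* Since $q<1/2$, we can fix $\delta\in(0,1/4]$ with $(1-\delta)/q\ge2+3\delta$. Then also $(1+\delta)q\le1/2$. Let $\mathcal C_k$ be the curve of points at distance $\delta\sigma_k$ from $[\sigma_k,\lambda_k]$.

*Step 1: a contour representation.* Let $U(t)=\sum_ie^{-\mu_it}f_i$ be any sum over cluster $k$, with $f_i\in L^2$. Then
$$U(t)=\frac1{2\pi i}\oint_{\mathcal C_k}e^{-zt}\sum_i\frac{f_i}{z-\mu_i}\,dz .$$
We claim that the $L^2$-valued measure integrated against $e^{-zt}$ has total variation at most $C\max_{[0,1/\lambda_k]}\|U\|$.

Rescale time so that $\lambda_k=1$, and let $\Delta(z)=\prod_i(z-\mu_i)$. Consider the scalar solutions of $\Delta(-\partial_t)y=0$ whose initial data form a unit vector, as the roots $\mu_i$ range over $[0,1]$. They form a compact set of nonzero functions in $C[0,1]$. Applying this to scalar projections of $U$ gives
$$\Big\|\sum_i\mu_i^mf_i\Big\|\le C\max_{[0,1]}\|U\|\qquad(0\le m<\deg\Delta).$$
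The expression
$$\Delta(z)\sum_i\frac{f_i}{z-\mu_i}=\sum_if_i\,\frac{\Delta(z)-\Delta(\mu_i)}{z-\mu_i}$$
is a linear combination of these moments with bounded coefficients. Since $|\Delta|\ge c$ on $\mathcal C_k$, the claim follows. All the contours lie in $\operatorname{Re}z>0$, so the bound on $\|\tilde v\|$ follows as well.

*Step 2: backward growth.* Normalize $\lambda_j=\beta_j=1$, so that $\sigma:=\sigma_j\ge q^p$. Let
$$Z(t)=f+\sum_{k\in\mathcal I,\ k>j}U_k(t),\qquad F(t)=\|U_j(t)+Z(t)\|^2 .$$
Let $T_1\ge1$. Step 1 applied to $U_j(\cdot-T_1)$ gives
$$1\le Ce^{-3\sigma T_1/4}\max_{[-T_1,\,1-T_1]}\|U_j\|.$$
Step 1 and (8) also give $\|Z\|\le CMe^{\sigma T_1/2}$ on $[-T_1,0]$. We have $F(0)\le M^2$. Taking $T_1=C\log M$ with $C$ large, we find $T\in[0,T_1]$ such that
$$F(-T)-F(0)\ge2. \tag{12}$$

*Step 3: reading (12) from positive times.* Pairing the measures of Step 1 bilinearly, with $f$ as an atom at $0$, gives
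$$\|\tilde v(t)\|^2=\int e^{-zt}\,d(\nu_0+\nu_1)(z),$$
with total variation at most $CM^2$. Here $\nu_0$ represents $F$ and is supported within distance $2\delta$ of $[0,2]$. The measure $\nu_1$ contains the terms that involve some $k<j$, and it is supported in $\operatorname{Re}z\ge2+3\delta$.

Under $\zeta=e^{-z}$, these supports are mapped into
$$Y_0=\{e^{-z}:\operatorname{dist}(z,[0,2])\le2\delta\},\qquad Y_1=\{|\zeta|\le e^{-2-3\delta}\}.$$
These are fixed, disjoint, closed Jordan domains. Define $\varphi(\zeta)=\zeta^{-T}-1$ near $Y_0$ and $\varphi=0$ near $Y_1$. The function $\varphi(\zeta)/(\zeta(1-\zeta))$ is holomorphic and bounded by $M^C$ on a fixed neighborhood of $Y=Y_0\cup Y_1$.

We use the Bernstein–Walsh theorem [18, Chapter IV] in the following form. If $Y$ is compact with connected complement and $O\supset Y$ is open, there are $C$ and $\vartheta<1$ such that every bounded holomorphic $g$ on $O$ is within $C\vartheta^d\sup_O|g|$, on $Y$, of a polynomial of degree at most $d$.

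Approximating the quotient above and multiplying by $\zeta(1-\zeta)$, we obtain $P(\zeta)=\sum_{k=1}^dP_k\zeta^k$ with
$$d\le C\log M,\qquad P(1)=0,\qquad|P-\varphi|\le cM^{-2}\ \text{ on }Y,$$
where $c$ is as small as we wish. Cauchy's estimate on $Y_1$ gives $\sum_k|P_k|\le M^C$. By (12),
$$\Big|\sum_{k=1}^dP_k\|\tilde v(k)\|^2\Big|=\Big|\int P(e^{-z})\,d(\nu_0+\nu_1)\Big|\ge F(-T)-F(0)-1\ge1 .$$
Since $\sum_kP_k=0$, the oscillation on $[1,d]$ is at least $M^{-C}$. ∎

### A.5 Counting the stages

*Proof of Theorem 1.* Assume $J\ge n^6\log^{C_1}n$. The constant $C_1$ will be chosen last, and the exponents hidden in $\lessapprox$ do not depend on it.

Normalize $|v_0|_*=1$ and put $\varepsilon=|v_0|_0$. By Lemma 4,
$$\varepsilon\le CJ^{-1/2}\le Cn^{-3}\log^{-C_1/2}n. \tag{13}$$
The same lemma gives an index $i\le i_0$ for which $\Lambda=A(\cdot,\phi_i)$ satisfies $|\Lambda(v_0)|\ge c$. By (11), $|\Lambda(f)|\le C\|f\|_{C^1}$.

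Set $v_j=(I-\Pi_j)v_0$. By (9) and (11), the coefficients $A(v_0,\phi_i)$ in cluster $k$ are $O(k^C)$. Hence $\beta_k\le Ck^C$, and $|v_j|_*\le n^C$ for $j\le3n$. Let $L=\lceil C_0\log n\rceil$, where $C_0$ is a large constant.

*Step 1: near orthogonality.* Let $2n<j\le3n$. Let $Q$ be the $L^2$-orthogonal projection onto $V_{j-L}$, and put $y_i=v_j(x_i)$.

Take $f\in V_{j-L}$ with $\|f\|=1$. By (9) and (8),
$$\|f\|_{\mathcal H}\le n^C\sigma_{j-L}^{-1/2}\le e^{Cn\log n}.$$
Take $h$ from Lemma 1(c) with $m=n^2$. Using $|A(h,\phi_i)|\le\sqrt{\mu_i}\,\|h\|_{\mathcal H}$ and (11), we get
$$|A(v_j,Gf)|\le C\sum_{k>j}k^C\lambda_k^{1/2}\|h\|_{\mathcal H}+n^Ce^{-n^2}\|f\|_{\mathcal H}\le n^Cq^{L/2}+e^{-n}\le n^{-10}$$
for $C_0$ large. By (5), this says that $\|Q(v_j+\gamma\sum_iy_ig_i)\|\le n^{-10}$. Therefore
$$\Pi_jv_0=Qv_0+\gamma\sum_iy_iQg_i+\psi+\varrho, \tag{14}$$
where $\varrho\in V_{j-L}$, $\|\varrho\|\le n^{-10}$, and
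$$\psi=(I-Q)(\Pi_j-\Pi_{j-L})v_0,\qquad\|\psi\|\le\sum_{j-L<k\le j}\beta_k .$$

*Step 2: the functions $Qg_i$.* Let $m=\lfloor n/\log^2n\rfloor$. Since $g_i''$ is Lipschitz, Jackson's theorem gives a polynomial $P$ of degree at most $m$ with $\|g_i-P\|_{C^2}\le C/m$. By Lemma 1(b) and (10), the function $\tilde g=\Pi_n(\chi_mP)\in V_{j-L}$ satisfies $\|g_i-\tilde g\|_A\lessapprox1/n$. Writing $Qg_i=\tilde g+Q(g_i-\tilde g)$ and using (9), we obtain
$$|\Lambda(Qg_i)|\lessapprox n^2,\qquad|(Qg_i-g_i)(x_k)|\lessapprox n^{-1/2}. \tag{15}$$

*Step 3: good blocks.* Consider the functionals $n^{-5/2}\Lambda$ and $f\mapsto f(x_i)$. Let $\kappa_k$ be the sum of their squared norms on $V_k\ominus V_{k-1}$, with complement and norms taken in $L^2$. By orthogonality and (9), $\sum_{k\le3n}\kappa_k\lessapprox n$.

Divide $(2n,3n]$ into blocks of $\lceil\log^3n\rceil$ consecutive integers, discarding a remainder. At least half of the blocks have $\sum\kappa_k\lessapprox1$. Call these blocks good. If $(j-L,j]$ lies in a good block, then
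$$|\Lambda(\psi)|\lessapprox n^{5/2}\|\psi\|,\qquad|\psi(x_i)|\lessapprox\|\psi\|, \tag{16}$$
because $\psi\in V_j\ominus V_{j-L}$.

*Step 4: the last clusters control the error.* Fix such a $j$ and evaluate (14) at the points $x_k$, where its left side equals $v_0(x_k)-y_k$. This is a linear system for $y$ with matrix $I+\gamma\,(Qg_i(x_k))$. The matrix $(g_i(x_k))=(A_0(g_i,g_k))$ is positive semidefinite, so by (15) the system has a uniformly bounded inverse. With (9) and (16), this gives
$$|y|\lessapprox n^{1/2}\varepsilon+\|\psi\|+n^{-9}.$$
If there are no interior points, we simply set $y=0$.

Next apply $\Lambda$ to (14). Since $\Lambda(\Pi_jv_0)=\Lambda(v_0)$, we get
$$1\lessapprox n^3\varepsilon+n^2|y|+n^{5/2}\|\psi\|+n^{-7}\lessapprox n^3\varepsilon+n^{5/2}\|\psi\|+n^{-7}.$$
For $C_1$ large, (13) yields $\|\psi\|\gtrapprox n^{-5/2}$ and $n^{1/2}\varepsilon\le n^{-5/2}$. Taking norms in (14) then gives
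$$\|v_j\|\le2\varepsilon+C|y|+\|\psi\|+n^{-10}\lessapprox\|\psi\|.$$
We have shown that
$$n^{-5/2}+\|v_j\|\lessapprox\sum_{j-L<k\le j}\beta_k. \tag{17}$$

*Step 5: one oscillation in each good block.* By (17), some index within $L$ of the middle of a good block has $\beta_k\gtrapprox n^{-5/2}$. Starting there, move to an index within distance $L$ whose value of $\beta$ is more than twice the current one, for as long as this is possible. Since $\beta_k\le Ck^C$, the process stops after $O(\log n)$ moves. It ends at an index $j$ within $O(\log^2n)$ of the middle, with
$$\beta_j\gtrapprox n^{-5/2},\qquad\beta_k\le2\beta_j\quad\text{for }|k-j|\le L .$$
Estimate (17) applies at this $j$. It gives $\|v_j\|\lessapprox\beta_j$, and hence $\|v_{j+L}\|\lessapprox\beta_j$.

Put
$$\tilde v(t)=v_{j+L}+\sum_{|k-j|\le L}U_k(t).$$
On the window $I_j=[1/\lambda_j,\,n/\lambda_j]$, (8) gives
$$\|v(t)-\tilde v(t)\|\le C\sum_{k<j-L}k^Ce^{-\sigma_kt}+C\sum_{k>j+L}k^C\lambda_kt\le n^Cq^L\le n^{-10}.$$
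Lemma 5 applies to $\tilde v$ with $M\lessapprox1$. We conclude that
$$\beta_j^2\lessapprox\max_{I_j}D-\min_{I_j}D\le\max_{I_j}D\lessapprox\beta_j^2. \tag{18}$$

*Step 6: a common level.* Indices chosen in different blocks differ by at least $\frac12\log^3n$. By (8), their windows are disjoint and lie in $[e^{cn},e^{Cn\log n}]$. There are $\gtrapprox n$ of them. By (18), there is $\eta=\log^{-C}n$ such that each window satisfies
$$\min_{I_j}D\le(1-\eta)\max_{I_j}D,\qquad n^{-5}\lessapprox\max_{I_j}D\le n^C .$$
Assign to each window the integer $k$ with
$$(1+\eta/3)^{k+1}\le\max_{I_j}D<(1+\eta/3)^{k+2}.$$
Since $(1-\eta)(1+\eta/3)^2\le1$, we have $\min_{I_j}D\le(1+\eta/3)^k$. Only $\lessapprox1$ values of $k$ can occur, so $\gtrapprox n$ windows share the same one. Put $D_*=(1+\eta/3)^k$.

Go through these windows in order of time, choosing alternately a point of minimum and a point of maximum. This gives the required times. Moreover, $D_*\gtrapprox n^{-5}$ and $D(0)\le\varepsilon^2$, so (13) gives $D_*\ge nD(0)$ for $C_1$ large.

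There is a local maximum between any two consecutive times $t_k$. Choosing $n=\lfloor J^{1/6}/\log^{C_1}J\rfloor$ proves the bound on $N$. ∎

## Appendix B. Proof of Theorem 2

*Step 1: a large jump built from few modes.* Let $m=\lfloor n/\log^2n\rfloor$. The $k$th orthonormal Legendre polynomial has endpoint slope of order $k^{5/2}$. Hence there is a polynomial $P_1$ of degree at most $m/2$ with $P_1'(\ell)=1$ and $\|P_1\|\le Cm^{-3}$. Nikolskii's inequality gives $|P_1(\ell)|\le Cm^{-2}$.

Put $P=P_1\prod_i(x-x_i)$ and $i_*=\dim V_n+1$, so that $i_*\le pn+1$. Define
$$v_0=\Pi_n(\chi_mP)+n^{-4}\sum_{i\le i_*}X_i\phi_i=:\sum_{i\le i_*}c_i\phi_i,$$
where the $X_i$ are independent and uniform on $[1,3]$. The random term has $A$-norm $O(n^{-7/2})$. By (10), every realization satisfies $|v_0|_0\le Cm^{-3}$ and $|\partial v_0|\ge c$. Lemma 4 gives
$$J\gtrapprox n^6. \tag{19}$$
It remains to find a realization for which the entire function
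$$D'(t)=-\sum_{i,k\le i_*}(\mu_i+\mu_k)e^{-(\mu_i+\mu_k)t}c_ic_k\langle\phi_i,\phi_k\rangle$$
has few positive zeros. We have $|c_i|\le n^C$ and $c_{i_*}\ge n^{-4}$. By (9), we also have $n^{-C}\le\|\phi_i\|\le C$.

*Step 2: late times.* Put $\mu=\mu_{i_*}=\lambda_{n+1}$. Every term of $D'$ other than $i=k=i_*$ has exponent at least $3\mu$. The term $i=k=i_*$ therefore dominates for $t\ge t_*:=C\mu^{-1}\log n$, and $D'$ has no zero there. By (8), $\log t_*\le Cn\log n$.

*Step 3: earlier times.* Let $\Phi(s)=\max_{i\le i_*}\mu_ie^{-\mu_is}$. For $\operatorname{Re}t\ge0$,
$$|D'(t)|\le n^C\Phi(\operatorname{Re}t).$$
For fixed $s\ge0$, choose an index $i$ attaining $\Phi(2s)$. As a function of $X_i$, $D'(s)$ is a quadratic polynomial whose leading coefficient has modulus
$$2n^{-8}\|\phi_i\|^2\Phi(2s)\ge n^{-C}\Phi(2s).$$
We have $\mathbb E\log|X_i-z|\ge-1$ for every $z\in\mathbb C$. Conditioning on the other variables and factoring the quadratic gives
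$$\mathbb E\log|D'(s)|\ge\log\Phi(2s)-C\log n .$$
By Jensen's formula on the disc $|t-s|\le s/2$, the expected number of zeros in $[3s/4,5s/4]$ is at most
$$C\log n+C\log\frac{\Phi(s/2)}{\Phi(2s)} .$$
Take $s=2^{k/2}$ for all $k\ge0$ with $s\le2t_*$. These $O(n\log n)$ intervals cover $[1,t_*]$. The second terms telescope, and their sum is at most
$$C\log\frac{\Phi(0)}{\Phi(4t_*)}\le Cn\log n .$$
Jensen's formula on $|t|\le2$ bounds the expected number of zeros in $[0,1]$ by $C\log n$.

Thus some realization has $N\le Cn\log^2n$. By (19), this realization satisfies $N\le J^{1/6}\log^CJ$, and $J\to\infty$ as $n\to\infty$. ∎
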